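# Hierarchical null controllability of a degenerate parabolic equation with a gradient term: when the leader must act at the degeneracy point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stackelberg–Nash null controllability for a parabolic equation with diffusion $x^\alpha$, $0<\alpha<1$, one leader and two followers. The nonlinearity $F(t,x,y,y_x)$ has bounded first and second derivatives in $(y,y_x)$, and its derivative in $y_x$ is $O(x^b)$. Djomegne, Kenne, Dorville and Zongo take $b=1$. We show that no smaller exponent is admissible for all $\alpha<1$.

For $0\le b<5\alpha-4$, we construct a time-dependent nonlinearity and $L^2$ targets, all vanishing for $t>T/2$, for which the followers have no Nash equilibrium, even a local one. This holds for every leader control, initial datum and choice of penalizations, provided that the controls act away from $x=0$ and the followers observe a neighbourhood of this point.

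Conversely, let the leader act on an interval $(0,\ell)$ meeting the common observation region, and the followers in $(\ell,1)$. Then Stackelberg–Nash null controllability holds for all $\alpha<1$ and $b\ge\alpha/2$, for targets that decay at time $T$ and penalizations that are large relative to the data.

**Mathematics Subject Classification.** 35K65; 91A65; 93B05; 93C20.

## 1. Introduction

Fix $T>0$ and $\alpha\in(0,1)$, and put $\Omega=(0,1)$, $Q=(0,T)\times\Omega$. For $\mathcal O\subset\Omega$, write $\mathcal O_T=(0,T)\times\mathcal O$. Given non-empty open sets $\omega,\omega_1,\omega_2\subset\Omega$ and $y^0\in L^2(\Omega)$, consider

$$
\begin{cases}
y_t-(x^\alpha y_x)_x+F(t,x,y,y_x)=h\chi_\omega+v^1\chi_{\omega_1}+v^2\chi_{\omega_2}&\text{in }Q,\\
y(t,0)=y(t,1)=0&\text{on }(0,T),\\
y(0,\cdot)=y^0&\text{in }\Omega .
\end{cases}\tag{1.1}
$$

The leader chooses $h\in L^2(\omega_T)$, and the followers choose $v^i\in L^2(\omega_{i,T})$.

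**Assumption $(H_b)$, $b\ge0$.** The function $F(t,x,s,\xi)$ is measurable and of class $C^2$ in $(s,\xi)$, and
$$F(t,x,0,0)=0,\qquad |F_s|+x^{-b}|F_\xi|+|D^2_{(s,\xi)}F|\le M .$$

**Remark 1.** In [6], $F$ is written as a function of $(s,\xi)$, and the proof uses $|F_\xi|\le C\beta(x)$ with $\beta(x)=O(x)$. This bound leaves room for a gradient term only if $F$ may depend on $x$. As in [8, 17], we let $F$ depend on $(t,x)$. The setting of [6] then corresponds to $b=1$.

The followers share an open observation region $\omega_d$, and their costs are
$$J_i(h;v^1,v^2)=\frac12\|y-y_{i,d}\|^2_{L^2(\omega_{d,T})}+\frac{\mu_i}2\|v^i\|^2_{L^2(\omega_{i,T})},\qquad \mu_i>0 .$$
Any positive weight on the first term can be absorbed in $\mu_i$.

**Definition 1.1.** Let $h$ be given. A pair $(v^1,v^2)$ is a *Nash equilibrium* if each $v^i$ minimizes $J_i$ with the other control fixed. It is a *local Nash equilibrium* if each $v^i$ does so in some ball centred at $v^i$. It is a *quasi-equilibrium* if it satisfies the corresponding first order conditions.

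The Stackelberg–Nash null controllability problem is to find $h$ and an associated Nash equilibrium such that $y(T,\cdot)=0$.

Hierarchical control of evolution equations goes back to Lions [13]. Araruna, Fernández-Cara and Santos [3] treated exact controllability for semilinear heat equations in two stages. They first control a quasi-equilibrium, and then bound the second derivative of $J_i$ to show that it is an equilibrium for large $\mu_i$. Degenerate equations were considered in [2], and more recently in [9, 12]. With the leader alone, (1.1) was studied in [8, 17].

The closest work is that of Djomegne, Kenne, Dorville and Zongo [6]. They state Stackelberg–Nash null controllability for every weak degeneracy, under the conditions $\beta(x)=O(x)$ and $\omega\cap\omega_d\ne\emptyset$. We ask whether the condition on $\beta$ can be relaxed. A natural candidate is $\beta=x^{\alpha/2}$, which is all that the energy estimates require.

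The difficulty lies in the second stage. The second derivative of $J_i$ contains $\int_QF_{\xi\xi}\,p\,\phi_x^2$, where $p$ is an adjoint state and $\phi$ a variation of the state. Typically $p\approx x^{1-\alpha}$ and $\phi_x\approx x^{-\alpha}$ near $0$, so absolute values give no bound when $\alpha\ge2/3$. This does not settle the controllability problem, because the leader may select a trajectory along which the integral cancels. The question is whether such a trajectory is available.

### 1.1 Main results

**Theorem 1.1.** *Let $4/5<\alpha<1$ and $0\le b<5\alpha-4$. There exist a function $F=F(t,x,\xi)$ satisfying $(H_b)$ and targets $y_{1,d},y_{2,d}\in L^2(Q)$, all vanishing for $t>T/2$, with the following property. Suppose that, for some $\ell>0$,*
$$\omega,\omega_1,\omega_2\subset(\ell,1),\qquad (0,\ell)\subset\omega_d .$$
*Then, for all $y^0\in L^2(\Omega)$, $h\in L^2(\omega_T)$ and $\mu_1,\mu_2>0$, there is no local Nash equilibrium.*

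Given $b<1$, the theorem applies to every $\alpha>(4+b)/5$. Hence the hypothesis $\beta(x)=O(x)$ of [6] cannot be replaced by $\beta(x)=O(x^b)$ for any $b<1$. No decay condition on the targets at $t=T$ would help. The equation itself is null controllable, being linear for $t>T/2$.

**Theorem 1.2.** *Let $0<\alpha<1$, and let $F$ satisfy $(H_b)$ with $b\ge\alpha/2$. Suppose that*
$$\omega=(0,\ell),\qquad \omega_1,\omega_2\subset(\ell,1),\qquad \omega_d\cap\omega\neq\emptyset .$$
*There are constants $C_0,C_*>0$, depending only on $\alpha,M,T,\ell,\omega_d$, such that the following holds. Put $\kappa(t)=e^{-C_0/(T-t)}$ and*
$$N=1+\|y^0\|_{L^2(\Omega)}+\sum_{i=1}^2\|\kappa^{-1}y_{i,d}\|_{L^2(\omega_{d,T})}.$$
*If $N<\infty$ and $\mu_1,\mu_2\ge C_*N$, there exist $h\in L^2(\omega_T)$ and an associated Nash equilibrium such that $y(T,\cdot)=0$.*

Together, the theorems give an exact geometric condition.

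**Corollary 1.3.** *Let $\alpha/2\le b<5\alpha-4$; for instance, $b=\alpha/2$ and $\alpha>8/9$. Let $\omega=(\ell_0,\ell)\subset(0,\ell)\subset\omega_d$ and $\omega_1,\omega_2\subset(\ell,1)$. The conclusion of Theorem 1.2 holds for every $F$ satisfying $(H_b)$ if and only if $\ell_0=0$.*

That first order conditions may misdescribe a follower is known in contract theory from Mirrlees [15]. Our example makes the followers play a form of matching pennies at infinitely many scales. The proof of Theorem 1.2 adapts the averaging along irregular paths of Davie [5] and Catellier–Gubinelli [4]. Randomness serves only to select one deterministic control.

Section 2 collects the linear estimates, which are proved in the Appendix. Section 3 proves Theorem 1.1. The second variation is studied in Section 4 and observability in Section 5. Section 6 proves Theorem 1.2, and Section 7 concludes.

## 2. Well-posedness and regularity results

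Let $V$ be the space of absolutely continuous $u$ on $[0,1]$ with $u(0)=u(1)=0$ and $\|u\|_V:=\|x^{\alpha/2}u_x\|_{L^2}<\infty$. Put $\gamma=(1-\alpha)/4$. By Cauchy–Schwarz, $V\subset C^{2\gamma}([0,1])$.

The operator $Au=-(x^\alpha u_x)_x$ is positive and self-adjoint on $D(A)=\{u\in V:x^\alpha u_x\in H^1\}$. If $u_t+Au\in L^2(Q)$ and $u(0)=0$, then $u$ belongs to
$$\mathbb W=H^1(0,T;L^2)\cap L^2(0,T;D(A))\subset C([0,T];V)\cap H^{1/2}(0,T;V).$$

For every $\epsilon>0$,
$$\int_\Omega|u_x||v|\le C\|u\|_V\|v\|_\infty\le\|u\|_V\big(\epsilon\|v\|_V+C_\epsilon\|v\|_{L^2}\big).$$
Thus, under $(H_b)$, the operator $A+F+\lambda:V\to V'$ is Lipschitz and strongly monotone for large $\lambda$. By [14, Chapter 2], (1.1) has a unique solution in $C([0,T];L^2)\cap L^2(0,T;V)$.

We call $L=\partial_t+A+c_0+c_1\partial_x$ *admissible* if $|c_0|\le M$ and $|c_1|\le Mx^{\alpha/2}$. Its formal adjoint is denoted by $L^*$.

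**Lemma 2.1.** *Let $L$ be admissible.*

*(a) If $L\phi=w\in L^2(Q)$, $\phi(0)=0$ and $w=0$ for $x<\ell$, then*
$$\|\phi\|_{H^{1/2}(0,T;V)}+\|x^\alpha\phi_x\|_{L^\infty((0,T)\times(0,\ell/2))}\le C\|w\|_{L^2(Q)} .$$

*(b) If $L^*p=g\in L^2(Q)$ and $p(T)=0$, then*
$$\|x^{-\gamma}p\|_{L^\infty(Q)}+\Big(\int_0^1x^{-\alpha-2\gamma}\|p(\cdot,x)\|_{H^{1/2}(0,T)}^2dx\Big)^{1/2}\le C\|g\|_{L^2(Q)} .$$

**Lemma 2.2.** *Let $I'\Subset I$ be intervals. Suppose that $Y,\Pi\in L^2(I;V)$ satisfy $Y_t+AY=0$ and $-\Pi_t+A\Pi=Y$ in $I\times(0,\ell)$. Then, on $I'\times(0,\ell/2)$ and for all $j\ge0$,*
$$|\partial_t^j(x^\alpha Y_x)|+|\partial_t^j(x^{\alpha-1}\Pi)|\le C(j,I,I',\ell)\big(\|Y\|_{L^2}+\|\Pi\|_{L^2}\big).$$

**Lemma 2.3.** *Let $r\le1/4$, and let $f$ be bounded with compact support in $\mathbb R\times[r,2r]$. Let $z$ solve $z_t+Az=f$ and vanish for large negative times. Put $\mathcal Kf=x^\alpha z_x$. Then, with $C=C(\alpha)$,*
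$$\|z\|_\infty\le Cr^{2-\alpha}\|f\|_\infty,\qquad |\mathcal Kf|\le Cr\|f\|_\infty\quad\text{on }\mathbb R\times[r,2r].$$

We also use the null controllability of $\partial_t+A$, proved in [1]: any $L^2$ datum can be steered to zero in any positive time by an $L^2$ control supported in any given open subinterval of $\Omega$.

## 3. Non-existence of Nash equilibrium

This section proves Theorem 1.1. The nonlinearity is a sum of oscillating layers. Each layer resonates with every smooth flux $x^\alpha y_x$, and the two followers prefer opposite phases of the resonance.

**Step 1. Form of the example.** Put
$$\eta=\frac{5\alpha-4-b}8,\qquad \sigma(x)=\frac{x^{2-\alpha}}{(1-\alpha)(2-\alpha)},\qquad T_k=\frac T4+\frac{T}{2^{k+1}}\quad(k\ge1).$$
Let $I_k=(T_{k+1},T_k)$, with midpoint $t_k$ and middle half $I_k'$. Fix $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$.

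We shall choose positive numbers $D_k,\ell_k,\Lambda_k,r_k$, in this order, by induction on $k$. Set
$$\tau_k=\ell_k^{2-\alpha},\qquad \varepsilon_k=r_k^{\alpha+b},\qquad B_k=\varepsilon_k^{3/2}r_k^{\alpha-2-\eta}=r_k^{2b+3\eta},$$
and define
$$G_k=D_k\,\zeta\Big(\frac{t-t_k}{\tau_k}\Big)x^{1-\alpha}\zeta\Big(\frac x{\ell_k}\Big),\qquad g_k=(-\partial_t+A)G_k,$$
$$m_k=\zeta\Big(\frac{2(t-t_k)}{\tau_k}\Big)\zeta\Big(\frac{4x}{r_k}-6\Big),\qquad q_k=\frac{\Lambda_k}2\big(t+\sigma(x)-t_k\big)^2,$$
$$F_k(t,x,\xi)=B_k\,m_k\cos\frac{x^\alpha\xi-q_k}{\varepsilon_k}.$$

We have $|g_k|\le CD_k/\ell_k$, and its support has measure at most $C\ell_k^{3-\alpha}$. Hence $\|g_k\|_{L^2}\le CD_k\ell_k^{(1-\alpha)/2}$. Whatever $D_k$ is, we can therefore require, with $r_0=1$,
$$
\begin{gathered}
\ell_k\le\tfrac1{4k},\qquad [t_k-2\tau_k,t_k+2\tau_k]\subset I_k',\qquad \|g_k\|_{L^2}\le2^{-k},\\
2r_k\le\min(\ell_k,r_{k-1}),\qquad 4r_k^{3\eta}\le1 .
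\end{gathered}\tag{3.1}
$$
The $F_k$ have disjoint supports in time, and $r_k\le x\le2r_k$ on the support of $F_k$. So $\tilde F=\sum F_k$ and $g=\sum g_k$ satisfy
$$|\tilde F|\le1,\qquad|\tilde F_\xi|\le x^b,\qquad|\tilde F_{\xi\xi}|\le1,\qquad\|g\|_{L^2}\le1 .$$

Let $Z_t+AZ+\tilde F(t,x,Z_x)=0$, $Z(0)=0$. Our example is
$$F(t,x,\xi)=\tilde F(t,x,Z_x+\xi)-\tilde F(t,x,Z_x),\qquad y_{i,d}=(-1)^ig-Z\chi_{\{t<T/2\}} .$$
It satisfies $(H_b)$ and vanishes for $t>T/2$. Replacing $y$ by $y+Z$ turns the game into the one with nonlinearity $\tilde F$ and targets $\tilde y_i=(-1)^ig+Z\chi_{\{t>T/2\}}$. We work with this game, noting that $\|\tilde y_i\|_{L^2}\le C(T)$.

Say that a local equilibrium has *level $k$* if:

- $\ell\ge1/k$, and each $\omega_i$ contains an interval of length $1/k$;
- $\|y^0\|+\|h\|+\|v^1\|+\|v^2\|+\mu_1+\mu_2\le k$;
- each $v^i$ is a minimizer in the ball of radius $1/k$.

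Every local equilibrium has level $k$ for all large $k$. It thus suffices to choose the $k$-th parameters so that no equilibrium of level $k$ exists, for any later choices obeying (3.1). Suppose that $(v^1,v^2)$ is one.

**Step 2. Choice of $D_k,\ell_k,\Lambda_k$.** Let $Y$ be the state produced by the same data and controls with nonlinearity $\hat F=\tilde F-F_k$. On $(T_{k+1},T)$, let
$$-P^i_t+AP^i-\big(\hat F_\xi(t,x,Y_x)P^i\big)_x=(Y-\tilde y_i)\chi_{\omega_d},\qquad P^i(T)=0 .$$
For these times, $\hat F$ vanishes unless $t>T_k$ and $x\ge r_{k-1}$. Lemma 2.1(b) therefore gives $\|P^i\|_\infty\le C(k,r_{k-1})$.

On $I_k$, the function $\Pi^i=P^i+(-1)^iG_k$ solves $-\Pi^i_t+A\Pi^i=Y\chi_{\omega_d}$ with $\Pi^i(T_k)=P^i(T_k)$. Its norm is thus bounded independently of $G_k$. Moreover $Y_t+AY=0$ in $I_k\times(0,1/k)$. Put $u=x^\alpha Y_x$. By Lemma 2.2, there is $N_k$, depending only on $k,r_{k-1},\alpha,T$, such that
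$$|\partial_t^ju|+|\partial_t^j(x^{\alpha-1}\Pi^i)|\le N_k\quad\text{on }I_k'\times(0,\tfrac1{2k}),\qquad j\le4 .$$

Take $D_k=N_k+1$, then $\ell_k$ as in (3.1), and then $\Lambda_k=8(N_k+1)/\tau_k$. For $|t-t_k|\le\tau_k$ and $x\le\ell_k$, the functions
$$W_i=(-1)^{i+1}x^{\alpha-1}P^i,\qquad \Theta=u-q_k$$
are bounded together with four time derivatives, and
$$W_i\ge1,\qquad \Theta_{tt}\le-1 .\tag{3.2}$$

Only $r=r_k$ remains to be chosen. We drop the index on $\varepsilon,B,m$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $r\to0$. They may depend on $k$ and on the parameters already fixed. They are uniform over equilibria of level $k$ and over later choices.

**Step 3. The deviations.** There is $w_i\in L^2(I_k\times\omega_i)$, of norm $O(1)$, such that the solution of $\phi_t+A\phi=w_i\chi_{\omega_i}$, $\phi(0)=0$, vanishes for $t\notin I_k$ and satisfies
$$x^\alpha\phi_x=1\quad\text{on }I_k'\times(0,1/k).$$
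Indeed, $\omega_i$ contains one of the finitely many intervals $(\frac j{2k},\frac{j+1}{2k})$. Cut off $x^{1-\alpha}/(1-\alpha)$ within this interval. The result is a steady state whose control is supported there. By null controllability, we can reach it from $0$ during the first quarter of $I_k$ and return to $0$ during the last quarter.

For $|\theta|\le2\pi$, let follower $i$ play $v^i+\varepsilon\theta w_i$, and write the state as $Y+\varepsilon\theta\phi+z_\theta$. Then $z_\theta=0$ for $t\le T_{k+1}$. Afterwards,
$$\partial_tz_\theta+Az_\theta+\hat F(t,x,Y_x+\partial_xz_\theta)-\hat F(t,x,Y_x)=-f_\theta,$$
where
$$f_\theta=Bm\cos(\varphi+U),\qquad \varphi=\Theta/\varepsilon+\theta,\qquad U=x^\alpha\partial_xz_\theta/\varepsilon .$$
By uniqueness, $z_\theta$ and $f_\theta$ are $2\pi$-periodic in $\theta$.

On $I_k$ we have $\hat F=0$, so Lemma 2.3 gives $|z_\theta|\le CBr^{2-\alpha}\le C\varepsilon$. The energy estimate then gives $\|z_\theta\|_{L^2(T_k,T;V)}=O(\varepsilon)$. The Taylor remainder of $\hat F$ is at most $|\partial_xz_\theta|^2$ and is supported in $\{t>T_k,\ x\ge r_{k-1}\}$. It is therefore $O(\varepsilon^2)$ in $L^1$. Testing the equation with $P^i$, we find that the cost of follower $i$ equals
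$$(\text{an affine function of }\theta)-E_i(\theta)+O(\varepsilon^2),\qquad E_i(\theta)=\int_Qf_\theta P^i .$$

For small $r$, all these deviations lie in the ball of radius $1/k$. Given $\theta\in[0,2\pi]$, write the minimality inequality at $\theta$ and at $\theta-2\pi$. Adding the two with weights $1-\theta/2\pi$ and $\theta/2\pi$ cancels the affine part and yields
$$E_i(\theta)\le E_i(0)+O(\varepsilon^2),\qquad 0\le\theta\le2\pi .\tag{3.3}$$

**Step 4. Expansion of $E_i$.** Put $\nu=Br/\varepsilon$. Our choice of exponents gives
$$Br^{2-\alpha}\varepsilon^{1/2}=\varepsilon^2r^{-\eta},\qquad \nu^2=\varepsilon^{1/2}r^{b+2\eta}.\tag{3.4}$$
On the support of $m$ we have $U=-\varepsilon^{-1}\mathcal Kf_\theta$. Lemma 2.3 gives first $U=O(\nu)$, and then $U=-\frac B\varepsilon\mathcal K(m\cos\varphi)+O(\nu^2)$. Hence
$$f_\theta=Bm\Big[\cos\varphi+\frac B\varepsilon\sin\varphi\;\mathcal K(m\cos\varphi)+O(\nu^2)\Big].\tag{3.5}$$
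By (3.4), the last term contributes $O(Br^{2-\alpha}\nu^2)=o(\varepsilon^2r^{-\eta})$ to $E_i$.

For the middle term, fix $x\in[r,2r]$. Since $\mathcal K$ commutes with time translations,
$$\int mW_i\sin\varphi\;\mathcal K(m\cos\varphi)\,dt=(\mathcal K\Gamma)(0,x),$$
where
$$\Gamma(t',x')=\int(mW_i\sin\varphi)(t,x)\,(m\cos\varphi)(t+t',x')\,dt .$$
Use $2\sin\varphi\cos\varphi'=\sin(\varphi-\varphi')+\sin(\varphi+\varphi')$. The first term does not depend on $\theta$. By (3.2), the phase of the second has second $t$-derivative at most $-2/\varepsilon$. Van der Corput's lemma bounds its integral by $O(\varepsilon^{1/2})$, uniformly in $(t',x')$. By Lemma 2.3, the middle term of (3.5) thus contributes a constant plus
$$O(Br^{2-\alpha}\nu\,\varepsilon^{1/2})=o(\varepsilon^2r^{-\eta}).$$

Write $\mathbf e(s)=\cos s+\sqrt{-1}\sin s$ and $\mathcal M_i=B\int_QmP^i\,\mathbf e(\Theta/\varepsilon)$. We have shown that
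$$E_i(\theta)=\mathrm{const}+\operatorname{Re}\big(\mathbf e(\theta)\mathcal M_i\big)+o(\varepsilon^2r^{-\eta}),$$
uniformly in $\theta$. Maximizing over $\theta$ in (3.3) gives
$$|\mathcal M_i|\le\operatorname{Re}\mathcal M_i+o(\varepsilon^2r^{-\eta}),\qquad i=1,2 .\tag{3.6}$$

**Step 5. Stationary phase.** Since $u_x=Y_t$ and $Y(t,0)=0$,
$$u(t,x)=u(t,0)+\int_0^x\!\!\int_0^{x'}s^{-\alpha}u_t(t,s)\,ds\,dx' .$$
Applying this identity also to $u_t$, we get
$$u(t,x)=u(t,0)+\sigma(x)u_t(t,0)+O(x^{4-2\alpha})=u(t+\sigma(x),0)+O(x^{4-2\alpha}).$$
Also $q_k(t,x)=q_k(t+\sigma(x),0)$.

For $0\le x\le2r$, the concave function $\Theta(\cdot,x)$ attains its maximum at a point $t(x)$ with $|t(x)+\sigma(x)-t_k|\le N_k/\Lambda_k\le\tau_k/8$. For small $r$, the time cut-off in $m$ equals $1$ at $t(x)$. Since $4-2\alpha>2>\alpha+b$, the preceding formulas give
$$\Theta(t(x),x)=\Theta(t(0),0)+o(\varepsilon).$$

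Put $\vartheta=\Theta(t(0),0)/\varepsilon-\pi/4$. The stationary phase formula [10, Theorem 7.7.5] has remainder $O(\varepsilon)$, uniformly for phases bounded in $C^4$ with $\Theta_{tt}\le-1$ and compactly supported amplitudes bounded in $C^2$. Therefore
$$\int mW_i\,\mathbf e(\Theta/\varepsilon)\,dt=\Big(\frac{2\pi\varepsilon}{|\Theta_{tt}|}\Big)^{1/2}mW_i\Big|_{t=t(x)}\mathbf e(\vartheta)+o(\varepsilon^{1/2}).$$
Multiply by $Bx^{1-\alpha}$ and integrate over $[r,2r]$. By (3.2) and (3.4),
$$\mathcal M_i=(-1)^{i+1}\lambda_i\,\varepsilon^2r^{-\eta}\big(\mathbf e(\vartheta)+o(1)\big),$$
where $\lambda_1,\lambda_2$ have a uniform positive lower bound.

Now (3.6) gives $\cos\vartheta\ge1-o(1)$ for $i=1$, and $-\cos\vartheta\ge1-o(1)$ for $i=2$. These are incompatible once $r$ is below a threshold that depends only on $k$ and the parameters already fixed. Choosing $r_k$ below this threshold completes the induction and the proof of Theorem 1.1. ∎

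## 4. On the second variation of $J_i$, $i=1,2$

From now on the hypotheses of Theorem 1.2 are in force. Since $(H_b)$ implies $(H_{\alpha/2})$, we take $b=\alpha/2$. We often omit the arguments $(t,x)$ of $F$.

For a state $y$, the operator $L_y=\partial_t+A+F_s(y,y_x)+F_\xi(y,y_x)\partial_x$ is admissible. The first order conditions read
$$v^i=-p^i/\mu_i\ \text{ in }\omega_{i,T},\qquad L_y^*p^i=(y-y_{i,d})\chi_{\omega_d},\qquad p^i(T)=0 .\tag{4.1}$$

**Proposition 4.1.** *Let $0<\delta\le\ell/2$. There is $X\in\mathbb W$, with $X(0)=X(T)=0$ and $\|X\|_{\mathbb W}\le C$, such that*
$$y^*=(1-t/T)e^{-tA}y^0+X$$
*has the following property. If (4.1) holds and $y=y^*$ for $x<\delta$, then replacing $v^i$ by $v^i+w$, with $w\in L^2(\omega_{i,T})$, increases $J_i$ by at least*
$$\Big(\frac{\mu_i}2-C\|y-y_{i,d}\|_{L^2(\omega_{d,T})}\Big)\|w\|_{L^2}^2 .$$
*Here $C$ depends only on $\alpha,M,T,\ell,\delta$.*

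**Proof. Step 1. A random profile.** Let $\eta\in(0,1/4)$ be a new small parameter, and put $q=\frac12+\eta$. For $j\ge1$ and $1\le k<2^j$, let $H_{jk}(t)=(1-|2^jt/T-k|)_+$. With independent standard Gaussian variables $\mathsf a_{jk},\mathsf b_{jk}$, define
$$\mathcal X(t,z)=\sum_{j,k}2^{-j(1+\eta)}H_{jk}(t)\big[\mathsf a_{jk}\cos(2^{j/2}z)+\mathsf b_{jk}\sin(2^{j/2}z)\big],$$
$$X(t,x)=\zeta(2x)\,x^{1-\alpha}\mathcal X(t,x^q).$$
The second moments of $\mathcal X,\mathcal X_t,\mathcal X_z,\mathcal X_{zz}$ are at most $C\sum_j2^{-2j\eta}$. For $x<1/2$,
$$(x^\alpha X_x)_x=q(1-\alpha+q)x^{q-1}\mathcal X_z+q^2x^{2q-1}\mathcal X_{zz}.$$
Since $q>1/2$, we obtain $\mathbb E\|X\|_{\mathbb W}^2\le C$. Clearly $X(0)=X(T)=0$.

Fix $x<\delta$ and put $S=x^{q-\alpha}$. Rotating each pair $(\mathsf a_{jk},\mathsf b_{jk})$ through the angle $2^{j/2}x^q$ gives independent standard Gaussians $(\mathsf u_{jk},\mathsf v_{jk})$. In these variables, $y^*(\cdot,x)$ depends only on $\mathsf u$, and
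$$y_x^*(t,x)=(\text{a function of }t\text{ and }\mathsf u)+qS\sum_{j,k}2^{-jq}\mathsf v_{jk}H_{jk}(t).$$

Let $t\ne t'$ and $d=\min(|t-t'|,t,T-t)$. Choose $j$ with $d/4<2^{-j}T\le d/2$, and let $k$ be an integer nearest to $2^jt/T$. Then $H_{jk}(t)\ge1/2$ and $H_{jk}(t')=0$. So one variable $\mathsf v_{jk}$ enters $y_x^*(t,x)$ with a coefficient $\varsigma\ge cSd^q$ and does not enter $y^*_x(t',x)$. The same holds with $t,t'$ exchanged and $d$ replaced by the corresponding $d'$.

**Step 2. Averaging.** For an interval $I\subset(0,T)$, put
$$\mathcal A_I(s)=\int_IF_{\xi\xi}(y^*,y_x^*+s)\,dt,\qquad n_I=\sup_{s\ne0}\Big|\frac1s\int_0^s\mathcal A_I\Big| .$$
The function $f=F_{\xi\xi}(t,x,y^*(t,x),\cdot)$ is bounded by $M$ and has a primitive bounded by $Mx^{\alpha/2}$. For a standard Gaussian $\mathsf v$, integration by parts gives
$$|\mathbb Ef(\xi+\varsigma\mathsf v)|\le C\min(1,x^{\alpha/2}/\varsigma),$$
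$$|\mathbb E[f(\xi+s+\varsigma\mathsf v)-f(\xi+\varsigma\mathsf v)]|\le C\min(1,x^{\alpha/2}/\varsigma,|s|/\varsigma).$$
Put $\varkappa=(x^{\alpha/2}/S)^{1-3\eta}$, and note that $q(1-2\eta)=\frac12-2\eta^2$. Taking geometric means, we bound these two quantities by
$$C\varkappa\, d^{-1/2+2\eta^2}\qquad\text{and}\qquad C\varkappa\,(|s|/S)^\eta d^{-1/2+2\eta^2},$$
respectively.

Write the square of $\mathcal A_I(0)$, or of $\mathcal A_I(s)-\mathcal A_I(0)$, as a double integral in $(t,t')$. Condition on all variables except the two selected in Step 1. The two factors are then independent. Since $\iint_{I^2}(dd')^{-1/2+2\eta^2}\le C|I|^{1+4\eta^2}$, we obtain
$$\|\mathcal A_I(0)\|_{L^2(\mathbb P)}+(S/|s|)^{\eta}\|\mathcal A_I(s)-\mathcal A_I(0)\|_{L^2(\mathbb P)}\le C\varkappa|I|^{1/2+2\eta^2}.$$
For $|s|\ge S$, the quotient defining $n_I$ is at most $2M|I|\min(1,x^{\alpha/2}/S)\le 2M\varkappa|I|$. Therefore
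$$n_I\le|\mathcal A_I(0)|+\int_{-S}^S|\mathcal A_I(s)-\mathcal A_I(0)|\frac{ds}{|s|}+2M\varkappa|I| ,$$
and so $\|n_I\|_{L^2(\mathbb P)}\le C\varkappa|I|^{1/2+2\eta^2}$.

Let $\mathcal D_j$ be the partition of $(0,T)$ into $2^j$ equal intervals, and put
$$K(x)=\sum_{j\ge0}\Big(\sum_{I\in\mathcal D_j}n_I^2\Big)^{1/2}.$$
Then $\mathbb EK(x)^2\le C\varkappa^2=Cx^{(3\alpha-1-2\eta)(1-3\eta)}$. The exponent tends to $3\alpha-1$ as $\eta\to0$. Fix $\eta=\eta(\alpha)$ so small that $x^{2\gamma-3\alpha}\varkappa^2$ is integrable at $0$. We can then select a realization with
$$\|X\|_{\mathbb W}+\|x^{\gamma-3\alpha/2}K\|_{L^2(0,\delta)}\le C .\tag{4.2}$$

**Step 3. A Young-type estimate.** Still for fixed $x$, let
$$R(t,x,s)=F(y^*,y^*_x+s)-F(y^*,y_x^*)-F_\xi(y^*,y_x^*)s .$$
By definition of $n_I$, we have $|\int_I\partial_sR\,dt|\le n_I|s|$ and $|\int_IR\,dt|\le n_Is^2$.

Let $\psi,p\in L^\infty\cap H^{1/2}(0,T)$, and denote their means over $I$ by $\psi_I,p_I$. By dominated convergence, the sums $\Sigma_j=\sum_{I\in\mathcal D_j}p_I\int_IR(t,x,\psi_I)\,dt$ tend to $\int_0^TR(t,x,\psi)p\,dt$. If $\hat I$ is the parent of $I$, then
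$$|\Sigma_j-\Sigma_{j-1}|\le\|\psi\|_\infty\sum_{I\in\mathcal D_j}n_I\big(\|p\|_\infty|\psi_I-\psi_{\hat I}|+\|\psi\|_\infty|p_I-p_{\hat I}|\big).$$
Moreover,
$$|\psi_I-\psi_{\hat I}|^2\le C\iint_{\hat I^2}\frac{|\psi(t)-\psi(t')|^2}{|t-t'|^2}\,dt\,dt',$$
and likewise for $p$. Applying Cauchy–Schwarz and summing over $j$, we get
$$\Big|\int_0^TR(t,x,\psi)p\,dt\Big|\le CK(x)\|\psi\|_\infty\big(\|p\|_\infty\|\psi\|_{H^{1/2}}+\|\psi\|_\infty\|p\|_{H^{1/2}}\big).\tag{4.3}$$

**Step 4. The cost.** Let $y+\phi$ be the state after the deviation. By the mean value theorem, $L\phi=w\chi_{\omega_i}$ for an admissible $L$. Also $L_y\phi=w\chi_{\omega_i}-\mathcal R$, where
$$\mathcal R=F(y+\phi,y_x+\phi_x)-F(y,y_x)-F_s(y,y_x)\phi-F_\xi(y,y_x)\phi_x .$$
By (4.1), the increase of $J_i$ is exactly
$$\frac{\mu_i}2\|w\|^2+\frac12\|\phi\|^2_{L^2(\omega_{d,T})}-\int_Q\mathcal R\,p^i .$$

Put $\mathcal N=\|y-y_{i,d}\|_{L^2(\omega_{d,T})}$. For $x\ge\delta$ we have $|\mathcal R|\le C(\phi^2+\phi_x^2)$. For $x<\delta$ we have $\mathcal R=R(t,x,\phi_x)+O(\phi^2+|\phi\phi_x|)$. By Lemma 2.1, all terms other than $R$ contribute at most $C\mathcal N\|w\|^2$.

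For $x<\delta$, the same lemma gives $|\phi_x|\le Cx^{-\alpha}\|w\|$ and $|p^i|\le C\mathcal Nx^\gamma$. By (4.3), the contribution of $R$ is at most
$$C\int_0^\delta x^{\gamma-3\alpha/2}K(x)\Big(\mathcal N\|w\|\,x^{\alpha/2}\|\phi_x(\cdot,x)\|_{H^{1/2}}+\|w\|^2x^{-\gamma-\alpha/2}\|p^i(\cdot,x)\|_{H^{1/2}}\Big)dx .$$
Cauchy–Schwarz, (4.2) and Lemma 2.1 bound this by $C\mathcal N\|w\|^2$. ∎

## 5. An observability inequality

It remains to find a null-controlled quasi-equilibrium whose state equals $y^*$ near $x=0$. We follow the scheme of [3, 6], with the state prescribed near the origin.

Choose $0<x_0<x_1<x_2<x_3$ with $[x_0,x_3]\subset\omega\cap\omega_d$. Put $\delta=x_0/2$, $\Omega'=(\delta,1)$ and $\omega'=(\delta,\ell)$. Let $\theta_0$ be smooth, equal to $0$ on $[0,\delta]$ and to $1$ on $[x_0,1]$.

For admissible $L_1,L_2$ and $\rho^T\in L^2(\Omega')$, consider the following system, with Dirichlet conditions and $\varrho=\psi^1+\psi^2$:
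$$
\begin{cases}
L_1^*\rho=\theta_0\chi_{\omega_d}\varrho\ \text{ in }\Omega'_T,&\rho(T)=\rho^T,\\
L_2\psi^i=-\mu_i^{-1}\rho\chi_{\omega_i}\ \text{ in }Q,&\psi^i(0)=0 .
\end{cases}\tag{5.1}
$$
For large $\mu_i$, it is well posed by the contraction principle.

We use the non-degenerate Carleman estimate of [11] (see also [7, Lemma 2.1]) in the following form. There are a positive $\Psi\in C^2(\overline{\Omega'})$ and constants $s_0,C$ with this property. Let $f\in L^2(0,T;H^1_0(\Omega'))$ satisfy $(\pm\partial_t+A)f=f_0+\partial_xf_1$ with $f_0,f_1\in L^2$. For $s\ge s_0$ and $\varpi=s/(t(T-t))$,
$$\int_{\Omega'_T}e^{-2\varpi\Psi}(\varpi^3f^2+\varpi f_x^2)\le C\int_{\Omega'_T}e^{-2\varpi\Psi}\big(f_0^2+\varpi^2f_1^2+\chi_{(x_0,x_1)}\varpi^3f^2\big).\tag{5.2}$$

**Proposition 5.1.** *There are $\mu_*,C_0,C$, depending only on $\alpha,M,T,\ell,\omega_d$, such that, for $\mu_i\ge\mu_*$ and $\kappa=e^{-C_0/(T-t)}$,*
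$$\|\rho(0)\|_{L^2(\Omega')}+\|(T-t)\varrho\|_{L^2((0,T)\times(0,x_1))}+\sum_i\|\kappa\psi^i\|_{L^2(Q)}\le C\|\rho\|_{L^2(\omega'_T)} .$$

**Proof.** Write $\mathcal E=\|\rho\|_{L^2(\omega'_T)}$, and note that $L_2\varrho=0$ for $x<\ell$.

**Step 1.** We estimate $\varrho$ locally by the device of [16]. Let $\theta_1\in C_c^\infty(x_0,x_3)$ satisfy $0\le\theta_1\le1$ and $\theta_1=1$ on $[x_1,x_2]$. Put $E=\|(T-t)\theta_1^2\varrho\|_{L^2(Q)}$.

Testing $L_2\varrho=0$ with $(T-t)^4\theta_1^6\varrho$ gives $\|(T-t)^2\theta_1^3\varrho_x\|_{L^2}\le CE$. The function $\varphi=(T-t)^2\theta_1^4\varrho$ vanishes at $t=0$ and $t=T$, and
$$|L_1\varphi|\le C\big((T-t)\theta_1^2|\varrho|+(T-t)^2\theta_1^3|\varrho_x|\big).$$
Hence $E^2=\int\varphi L_1^*\rho=\int\rho L_1\varphi\le CE\mathcal E$, so that $E\le C\mathcal E$.

Now let $\theta_2$ be smooth, equal to $1$ on $[0,x_1]$ and to $0$ on $[x_2,1]$. Testing with $e^{-\lambda t}(T-t)^2\theta_2^2\varrho$ for large $\lambda$ gives
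$$\int_0^T\!\!\int_0^{x_1}(T-t)^2(\varrho^2+x^\alpha\varrho_x^2)\le CE^2\le C\mathcal E^2 .\tag{5.3}$$

**Step 2.** Apply (5.2) to $\rho$ and to $\theta_0\varrho$, and add the results. For $\mu_i\ge1$ and a fixed large $s$, the lower order and coupling terms are absorbed. The commutator with $\theta_0$ and the local term in $\varrho$ are bounded by (5.3), because $e^{-2\varpi\Psi}\varpi^3\le C(T-t)^2$. Thus, for a suitable $C_0$,
$$\|\kappa\rho\|_{L^2((T/2,T)\times\Omega')}\le C\mathcal E .$$

**Step 3.** Let $\mu=\min(\mu_1,\mu_2)$. The forward energy estimate gives
$$\|\psi^i(t)\|_{L^2}\le C\mu^{-1}\|\rho\|_{L^2((0,t)\times\Omega')} .\tag{5.4}$$
The backward energy estimate, with a cut-off in time, then gives
$$\sup_{t\le T/2}\|\rho(t)\|\le C\|\rho\|_{L^2((\frac T2,\frac{3T}4)\times\Omega')}+C\|\varrho\|_{L^2((0,\frac{3T}4)\times\Omega)}\le C\mathcal E+\frac C\mu\sup_{t\le T/2}\|\rho(t)\| .$$
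For large $\mu$, we deduce that $\|\rho(0)\|+\|\kappa\rho\|_{L^2(\Omega'_T)}\le C\mathcal E$. Since $\kappa$ is decreasing, (5.4) gives the bound on $\kappa\psi^i$. ∎

## 6. Null controllability of the semilinear system

Take $y^*$ from Proposition 4.1, with the $\delta$ of Section 5, and put $\bar y=(1-\theta_0)y^*$. Hardy's inequality in time gives $\|\bar y/(T-t)\|_{L^2(Q)}\le CN$.

For admissible $L_1,L_2$, consider the following system with Dirichlet conditions:
$$
\begin{cases}
L_1z=\tilde h\chi_{\omega'}-\sum_i\mu_i^{-1}p^i\chi_{\omega_i}\ \text{ in }\Omega'_T,&z(0)=y^0|_{\Omega'},\\
L_2^*p^i=(\bar y+\theta_0z-y_{i,d})\chi_{\omega_d}\ \text{ in }Q,&p^i(T)=0 .
\end{cases}\tag{6.1}
$$
After increasing $\mu_*$, it is well posed for $\mu_i\ge\mu_*$, with uniform energy estimates.

**Proposition 6.1.** *If $\mu_i\ge\mu_*$, there is $\tilde h$ with $\|\tilde h\|_{L^2(\omega'_T)}\le C_1N$ and $z(T)=0$. The constant $C_1$ depends only on $\alpha,M,T,\ell,\omega_d$.*

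**Proof.** Duality between (5.1) and (6.1) gives
$$\int_{\Omega'}z(T)\rho^T=\int_{\omega'_T}\tilde h\rho+\int_{\Omega'}y^0\rho(0)+\int_{\omega_{d,T}}\bar y\varrho-\sum_i\int_{\omega_{d,T}}y_{i,d}\psi^i .$$
Since $\bar y=0$ for $x\ge x_0$, Proposition 5.1 bounds the last three terms by $CN\|\rho\|_{L^2(\omega'_T)}$. The Hahn–Banach and Riesz theorems provide $\tilde h$, of norm at most $CN$, for which the right side vanishes for every $\rho^T$. ∎

### 6.1 Proof of Theorem 1.2

Let $\mathcal Z=L^2(0,T;H_0^1(\Omega'))$. Given $\hat z\in\mathcal Z$, take $L_2=L_{\bar y+\theta_0\hat z}$, and let $L_1$ have the coefficients
$$c_0=\int_0^1F_s(\lambda\hat z,\lambda\hat z_x)\,d\lambda,\qquad c_1=\int_0^1F_\xi(\lambda\hat z,\lambda\hat z_x)\,d\lambda .$$
Let $\mathcal T(\hat z)$ be the set of solutions $z$ of (6.1) with $z(T)=0$ and $\|\tilde h\|\le C_1N$. By Proposition 6.1 and linearity, this set is non-empty and convex.

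Let $z^0$ be the free evolution of $y^0|_{\Omega'}$ under $\partial_t+A$ on $\Omega'$. The differences $z-z^0$ are bounded in $H^1(0,T;L^2)\cap L^2(0,T;H^2(\Omega'))$, uniformly in $\hat z$. So all values of $\mathcal T$ lie in one compact convex subset of $\mathcal Z$.

If $\hat z_n\to\hat z$ in $\mathcal Z$, then the coefficients converge boundedly and almost everywhere along a subsequence. The controls and adjoint states converge weakly along a further subsequence, and we can pass to the limit in (6.1). Hence $\mathcal T$ has closed graph. Kakutani's theorem gives $z\in\mathcal T(z)$.

Put $y=\bar y+\theta_0z$ and $v^i=-p^i/\mu_i$ on $\omega_{i,T}$, and define
$$h=y_t+Ay+F(y,y_x)\quad\text{on }\omega_T .$$
This belongs to $L^2(\omega_T)$, since $(\partial_t+A)\bar y$ and $(\partial_t+A)(\theta_0z)$ are in $L^2(Q)$ and $|F(y,y_x)|\le M(|y|+x^{\alpha/2}|y_x|)$.

As $y=z$ for $x\ge x_0$, the function $y$ solves (1.1) with these controls. It satisfies $y(T)=0$ and (4.1), and it equals $y^*$ for $x<\delta$. Finally, $\|y-y_{i,d}\|_{L^2(\omega_{d,T})}\le CN$. By Proposition 4.1, $(v^1,v^2)$ is a Nash equilibrium once $\mu_i\ge C_*N$ with $C_*$ large enough. ∎

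Corollary 1.3 follows from Theorem 1.2 when $\ell_0=0$, and from Theorem 1.1 when $\ell_0>0$.

## 7. Conclusion

When $b<5\alpha-4$, a leader acting away from the degeneracy point may be unable to induce any Nash equilibrium. So the exponent $1$ in the hypothesis of [6] cannot be lowered uniformly in $\alpha$. A leader acting on $(0,\ell)$ overcomes this obstruction for every $\alpha<1$ and $b\ge\alpha/2$.

Our example depends on time and uses unbounded $L^2$ targets, and we do not know whether these features can be removed. We also make no claim about leaders acting away from $0$ when $b\ge5\alpha-4$, a range which includes the case $b=1$ of [6]. In particular, we have not shown that $5\alpha-4$ is the exact threshold for a fixed $\alpha$.

## 8. Appendix

### 8.1 Proof of Lemma 2.1

(a) The energy estimate bounds $c_0\phi+c_1\phi_x$ in $L^2(Q)$, so $\|\phi\|_{\mathbb W}\le C\|w\|$. Let $\theta$ be a cut-off equal to $1$ on $[0,\ell/2]$ and to $0$ on $[\ell,1]$. Since $\mathbb W\subset C([0,T];V)$, the function $(\partial_t+A)(\theta\phi)$ is bounded by $C\|w\|$ in $L^\infty(0,T;L^2)$.

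Agmon's inequality gives $\|x^\alpha u_x\|_\infty^2\le C\|A^{1/2}u\|\|Au\|$ for $u\in D(A)$. Hence $\|x^\alpha\partial_xe^{-tA}\|_{L^2\to L^\infty}\le Ct^{-3/4}$, and Duhamel's formula proves (a).

(b) The energy estimate gives $\sup_t\|p(t)\|\le C\|g\|$. Write $p=p_1+p_2$, with zero final data and
$$(-\partial_t+A)p_1=g-c_0p,\qquad(-\partial_t+A)p_2=f_x,\qquad f=c_1p .$$
Then $\|p_1\|_{\mathbb W}\le C\|g\|$. This gives both estimates for $p_1$, because $V\subset C^{2\gamma}$ and $\lambda:=\alpha+2\gamma<1$.

Next, $\sup_t\|f_x\|_{V'}\le C\|g\|$. The semigroup maps $V'$ to $L^2$ with norm $O(t^{-1/2})$, and $V'$ to $C^{2\gamma}$ with norm $O(t^{-1})$. By interpolation, its norm from $V'$ to $C^\gamma$ is integrable in $t$. Since $p_2(t,0)=0$, we get $|p_2|\le Cx^\gamma\|g\|$.

For the second estimate, extend $f$ by zero to all $t\in\mathbb R$. Split it into $f_r=f\chi_{(r,2r)}$, $r=2^{-n}$, $n\ge1$, and let $P_r$ be the corresponding solutions. The Fourier transform in time satisfies $(A-\sqrt{-1}\,\tau)\hat P_r=\partial_x\hat f_r$. Testing with $\hat P_r$ gives
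$$(1+|\tau|)\|\hat P_r\|_{L^2}^2\le C\|x^{-\alpha/2}\hat f_r\|_{L^2}^2 .$$
On $(0,r)$ we have
$$\partial_x\big(x^\alpha\partial_x|\hat P_r|^2\big)=2x^\alpha|\partial_x\hat P_r|^2\ge0,$$
and $x^\alpha\partial_x|\hat P_r|^2$ vanishes at $0$. Thus $|\hat P_r|$ is non-decreasing on $(0,r)$, which implies $\int_0^1x^{-\lambda}|\hat P_r|^2\le Cr^{-\lambda}\|\hat P_r\|_{L^2}^2$. By Plancherel's theorem and the boundedness of $p$,
$$\int_0^1x^{-\lambda}\|P_r(\cdot,x)\|^2_{H^{1/2}}dx\le Cr^{-\lambda}\int_0^T\!\!\int_r^{2r}p^2\le Cr^{1-\lambda}\|g\|^2 .$$
Summing the square roots over $r$ proves (b). ∎

### 8.2 Proof of Lemma 2.2

Use cut-offs $\theta(t,x)$ supported in $I\times[0,\ell)$ and independent of $x$ near $0$. Testing with $\theta^2Y$ bounds $\theta Y$ in $L^2(I;V)$. For a cut-off of smaller support, $\theta Y$ then solves an equation with right side in $L^2$, so it is bounded in $\mathbb W$.

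After mollification in $t$, the time derivatives of $Y$ satisfy the same equation, and the argument can be iterated. Thus every $\partial_t^j(x^\alpha Y_x)$ is bounded in $L^2(I';H^1(0,\ell/2))$, and hence in $L^\infty$. The same argument, with sources $\partial_t^jY$, bounds $\partial_t^j(x^\alpha\Pi_x)$. Integrating from $x=0$ gives the estimate for $\Pi$. ∎

### 8.3 Proof of Lemma 2.3

The Green function of $A$ satisfies $0\le\mathcal G(x,x')\le(x')^{1-\alpha}/(1-\alpha)$. By the comparison principle,
$$|z|\le\|f\|_\infty A^{-1}\chi_{(r,2r)}\le Cr^{2-\alpha}\|f\|_\infty .$$
Rescale $x$ by $r$ and $t$ by $r^{2-\alpha}$. The equation becomes uniformly parabolic on $\mathbb R\times(1/2,3)$, with smooth coefficients independent of $r$. The interior gradient estimate gives $r|z_x|\le C(\|z\|_\infty+r^{2-\alpha}\|f\|_\infty)$ on $\mathbb R\times[r,2r]$, which is the second bound. ∎
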